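\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\setlist{itemsep=2pt,topsep=4pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cT}{\mathcal T}
\SetKwInOut{Input}{Input}
\DontPrintSemicolon

\title{Quasi-Polynomial Learning for Finite-State Prophet Problems\\ with Arbitrary Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

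\begin{abstract}
We study prophet problems in which the boxes are arbitrarily correlated and
decisions need not be final. A learner opens $n$ boxes in order and, after each
one, moves among $m$ states, earning a reward that may depend on everything seen
so far. The model contains optimal stopping, optimal switching, the allocation
of a reusable item, and bounded inventories with arbitrary ordering costs. The
distribution is accessible only by sampling the next box given a prefix. For
every fixed $m$, we give an algorithm whose expected total reward is within
$\eps$ of the optimal online policy and whose sample and time complexity is
quasi-polynomial in $n/\eps$. No assumption is made on dimension, mixing, or the
number of switches. The general bounds available before were exponential in $n$.
The algorithm replaces induction on time by induction on the number of states:
it freezes the values along one reference trajectory, which leaves a problem
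with one state fewer. We also show that a restriction on $m$ is necessary. With
$O(n^2)$ states, constant accuracy requires $2^{n-1}$ samples.
\end{abstract}

\section{Introduction}

In a prophet problem, a decision maker opens boxes one at a time and must act on
each before seeing the next. The classical version allows a single acceptance
and assumes independent values with known distributions
\citep{krengel1977}. Backward induction then gives the best online policy. When
the distributions are unknown, the basic question is how much data is needed to
do nearly as well as that policy, and above all how this amount grows with the
number $n$ of boxes.

For independent boxes and one acceptance, it hardly grows at all.
\citet{jin2024} learn an $\eps$-optimal policy from $\widetilde O(\eps^{-2})$
samples per box. \citet{wang2026} obtains regret $O(\sqrt T\log^2(nT))$ over $T$
repetitions, even though the learner sees only the prefix that it opens. We ask
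what remains of this mild dependence on $n$ when both structural assumptions are
removed. Our boxes have an arbitrary joint distribution, and our learner controls
one of $m$ states, which it may change after every box. An item can be rented out
and returned, a plant switched on and off, and a shelf emptied and restocked.

Under arbitrary correlations, observing prefixes is not enough. Let the first
of two boxes have value $1/2$ and carry a random tag from a huge set, and let
the second value be an unknown balanced $\{0,1\}$-valued function of the tag. The
optimal policy earns $3/4$, while no learner can guarantee more than about $1/2$
until tags start to repeat. We therefore use the standard model of
simulation-based control, in which the learner may return to a prefix and
resample what follows it.

In this model, backward induction on a sampled tree is near-optimal, but the tree
has size exponential in $n$ \citep{broadie1997,kearns2002}. For optimal stopping,
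\citet{goldberg2018} reduce the cost to a polynomial in $n$ whose degree grows
with $1/\eps$. Their method extends to a constant number of acceptances
\citep{chen2021}. For packing problems, \citet{cetin2025} allow many acceptances,
with error $\eps n$ and cost exponential in a power of $1/\eps$. None of these
results avoids exponential growth in $n$ for a general system with even two or
three states. This leaves the following question.
\begin{quote}
\emph{If the learner controls only a bounded number of states, can arbitrary
correlations force its sample complexity to be exponential in the number of
boxes?}
\end{quote}

We show that they cannot. Our algorithm comes within $\eps$ of the optimal
expected total reward using
\[
 \exp\bigl((Cm\log(n/\eps))^{5m}\bigr)
\]
samples and operations, where $C$ is a universal constant. This is
quasi-polynomial in $n/\eps$ for every fixed $m$. We also prove that
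$\min\{2^{n-1},(1/\eps)^{\Omega(\sqrt m)}\}$ samples are necessary. Exponential
growth in $n$ therefore does occur, but only when the number of
\emph{controlled} states grows. The uncontrolled process may be as complicated
as one likes.

\paragraph{The challenge}
Backward induction nests $n$ conditional expectations, and each level of nesting
multiplies the cost of simulation. We need to reduce the nesting to
polylogarithmic depth. Methods for stopping use the fact that the policy acts
only once. With two freely accessible states, it may have to act all the time.
Suppose that each box contains a bit, together with a uniformly random hint that
equals the next bit with probability $2/3$. The state is a guess of the next
bit, and a correct guess pays $1/n$. The online optimum is about $2/3$. A prophet
earns $1$, and a policy with $o(n)$ switches earns $1/2+o(1)$.

Now add a third, absorbing state with a fixed payoff, available only at the
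start. The first decision then depends on the sum of $n$ small ones. In a general
instance, each small decision can involve nested expectations of its own, and can
depend in turn on later large decisions. Which states are tightly linked in this
way changes with the history and depends on the unknown values.

\paragraph{Our approach}
We use induction on $m$. The trajectory of a fixed policy is a function of the
boxes alone. If we freeze the values along it, then meeting that trajectory ends
the game, and only $m-1$ states remain. Solving this smaller \emph{exit problem}
makes the error from every state at most the previous error from the best state.
A few repetitions make the error almost constant across states. A constant does
not affect decisions, so the horizon can then be cut in two and the halves
treated in parallel.

To solve an exit problem, we need a good reference trajectory that does not exit
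too early. Here we follow a principle of \citet{wang2026}, who rewards reach in
order to maintain a near-optimal policy that covers the reach of its near-optimal
competitors. We charge for exits, and obtain a trajectory that exits $O(1)$ times
in expectation during the life of an optimal policy. Multiplicative weights along
this trajectory then reduces the exit problem to $O(\log n)$ problems without
exits and with the same number of states. Alternating the two reductions removes
one state at the price of a polylogarithmic factor in nesting depth.

\section{Related Work}

\paragraph{Learning with independent boxes}
Repeated prophet inequalities were studied by \citet{gatmiry2024},
\citet{liu2025} and \citet{wang2026}, and their sample complexity by
\citet{jin2024}. \citet{harada2026} treat general objectives under semi-bandit
feedback. All these works use independence. They need less access to the
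distribution than we do, and our result does not imply theirs.

\paragraph{Simulation-based stopping and control}
Optimal switching is commonly solved by regression on basis functions
\citep{carmona2008}, and control with exogenous inputs by hindsight planning
\citep{sinclair2023}. The resulting errors depend on the basis or on the bias of
hindsight. The multilevel estimator of \citet{zhou2021} for stopping has cost
$O(\eps^{-2})$, with a constant exponential in $n$. \citet{amani2026} give an
approximation scheme for Bayesian stopping in which the exponent of $n$ again
grows with $1/\eps$.

\paragraph{Techniques}
Our base case uses the iteration of \citet{chen2007}, which builds on the duality
of \citet{rogers2002} and \citet{haugh2004}. We prove the convergence rate that
we need. Recursive evaluation of a shallow computation on a huge tree appears in
\citet{goldberg2018} and \citet{cetin2025}. Replacing stopping by restarting
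recalls \citet{katehakis1987}, and our use of multiplicative weights follows
\citet{plotkin1995}. Induction on width is familiar from branching programs
\citep{chattopadhyay2018}. The lower bound combines the soundness argument of the
sum-check protocol \citep{lund1992} with secret sharing \citep{shamir1979}, which
\citet{mossel2001} used to hide the root label of a tree.

\section{Problem Setting and Main Guarantee}

There are $n\ge2$ boxes. Their contents $X_1,\ldots,X_n$ take values in standard
Borel spaces and have an arbitrary unknown joint distribution. We write $\E_t$
and $\Pp_t$ for conditioning on $X_1,\ldots,X_t$. The learner starts in a state
$s_0\in[m]$, and we call $m$ the \emph{width}. After opening box $t$, it chooses
$s_t\in[m]$ and earns
\[
 r_t(s_{t-1},s_t)\in[-1,1]\cup\{-\infty\}.
\]
The matrix $r_t$ is any measurable function of $X_1,\ldots,X_t$. The entry
$-\infty$ marks a forbidden move, and every state has at least one allowed move.
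Backward induction gives the values $W_t$ before, and $V_t$ after, the decision
at time $t$:
\begin{equation}\label{eq:bellman}
 V_n=0,\qquad W_t(s)=\max_{s'}\{r_t(s,s')+V_t(s')\},\qquad
 V_{t-1}(s)=\E_{t-1}W_t(s).
\end{equation}
The optimal online policy earns $V^\star=V_0(s_0)$.

The classical prophet problem has width $2$. An item that is rented for up to $m$
periods at a time gives width $m$. So do a switching problem with $m$ regimes and
an inventory of capacity $m-1$. A decision process with $S$ controlled states and
$A$ actions, driven by any observed exogenous process, has width $SA$: record the
last state--action pair, and put the transition noise in the boxes.

A \emph{sample} is obtained by naming a prefix $X_1,\ldots,X_{t-1}$ that was
observed or sampled earlier. The learner receives an independent draw of $X_t$
given this prefix, together with $r_t$. Arithmetic, comparisons, rounding,
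exponentials and uniform random choices have unit cost.

\begin{theorem}[Main guarantee]\label{thm:main}
There is a universal constant $C$ with the following property. Let
$\eps,\delta\in(0,1/2)$ and $Q=\exp\bigl((Cm\log(n/\eps))^{5m}\bigr)$. There is
an online algorithm that uses at most $Q$ samples and operations and has expected
total reward at least $V^\star-\eps$ on every instance of width $m$. With
$Q\lceil\log(1/\delta)\rceil$ samples and operations, $V^\star$ can be estimated
within $\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $m\ge9$ and $\eps\in(0,1/2)$. An algorithm with expected reward at least
$V^\star-\eps$ on every instance of width $m$ must, in the worst case, use at
least $2^h$ samples, where
\[
 h=\min\Bigl\{n-1,\ \Bigl\lfloor\frac{\sqrt m}{6}\ln\frac1{2\eps}\Bigr\rfloor\Bigr\}.
\]
This holds even if the total reward always lies in $\{0,1\}$.
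\end{theorem}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{The Algorithm}\label{sec:algorithm}

We first describe the algorithm as a parallel computation on a \emph{scenario
tree}. This is a complete tree of depth $n$ with finite branching, with a reward
matrix at each node other than the root. A uniformly random path from the root
plays the role of the boxes, so an adapted process is a function on the nodes.
Section~\ref{sec:concentration} shows how to run the computation while visiting
only a small part of the tree.

A \emph{tree algorithm} alternates two kinds of steps. In a \emph{local step},
each node computes new numbers from those stored at itself and its ancestors. In
a \emph{sweep}, a list of functions $f$ has been computed at the leaves, and each
node, at depth $t$ say, receives every $\E_tf$ with an arbitrary error of at most
$\theta\|f\|_\infty$. We call $\theta$ the \emph{tolerance}. Our aim is to use few
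sweeps. Computations that do not depend on one another share their sweeps.

An \emph{exit problem} has one more option at time $t$: in state $s$, collect
$e_t(s)$ and end the game. The maximum defining $W_t(s)$ then includes $e_t(s)$.
A problem without exits is \emph{closed}. From now on all rewards and exit
payoffs lie in $[-R,R]$. A forbidden move is encoded by the reward $-3nR$, which
changes no value and increases $R$ by a factor $3n$. To \emph{solve} a problem to
accuracy $\xi\le R$ is to compute every $V_t(s)$, at every node, within $\xi$. A
problem on an interval $[a,b]$ with terminal values $V_b=G$ has the same form:
add $G$ to $r_b$ and set all rewards outside $(a,b]$ to zero.

A policy $\pi$ assigns a decision to each node and state, and $V^\pi_t(s)$ is its
value. The \emph{loss} of a move is $W_t(s)-r_t(s,s')-V_t(s')\ge0$, and the loss
of an exit is $W_t(s)-e_t(s)\ge0$. One sweep evaluates a policy from all nodes
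and states. We use three facts, each of which follows by backward induction.
\begin{enumerate}[label=(F\arabic*)]
\item $V_t(s)-V_t^\pi(s)$ is the expected total loss of $\pi$ started from $s$ at
time $t$.
\item In a closed problem, call $U$ a \emph{subsolution} if it has the given
terminal values and
$U_{t-1}(s)\le\E_{t-1}\max_{s'}\{r_t(s,s')+U_t(s')\}$. If
$\|\wh U-U\|_\infty\le\xi$, the policy that is greedy for $\wh U$ has value at
least $U-2n\xi$. This applies in particular to $U=V$.
\item Changing each exit payoff by at most $\xi$ changes each value by at most
$\xi$.
\end{enumerate}

The width is reduced by the following operation. Let $\bar s_t$ be an adapted
sequence of states and $v_t$ an adapted sequence of numbers. To \emph{pin}
$\bar s_t$ at $v_t$ is to run backward induction with $V_t(\bar s_t)$ overwritten
by $v_t$. The remaining values are those of an exit problem of width $m-1$.
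Indeed, a move into $\bar s_t$ becomes an exit with payoff
$r_t(s,\bar s_t)+v_t$, and each node can relabel its other states. If an exit was
already present, we keep the better one.

\subsection{Optimal stopping}

The \emph{Snell envelope} of an adapted process $Z$ is the least supermartingale
$Y\ge Z$. For an adapted process $U$, put $M_t=\sum_{j<t}(U_{j+1}-\E_jU_{j+1})$ and
\begin{equation}\label{eq:phi}
 \Phi(U)_t=\E_t\max_{t\le u\le n}\{Z_u-M_u+M_t\}.
\end{equation}
We compute $Y$ by iterating $\Phi$ from a constant upper bound on $Z$, at two
sweeps per iteration. This solves exit problems of width one. Take $Z_0=0$,
$Z_u=\sum_{j<u}r_j+e_u$ for $0<u<n$, and
$Z_n=\sum_{j<n}r_j+\max\{e_n,r_n\}$. Then
$V_t=\E_tY_{t+1}-\sum_{j\le t}r_j$ for $t<n$.

\subsection{Closed problems}

Consider a closed problem on $[a,b]$ with terminal values $G$, a policy $\pi$,
and a precision $\eta>0$. The step $\textsc{Coalesce}(a,b,G,\pi)$ works as
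follows. For each $z\in[m]$, let $\bar s^z_u$ be the trajectory of $\pi$ with
$\bar s^z_a=z$. Let $U^z$ be the values obtained by pinning $\bar s^z_u$ at
$V_u^\pi(\bar s^z_u)$. Estimate $\max_zU^z$ within $\eta/(2n)$, using one sweep
and $m$ parallel exit problems of width $m-1$. Return the greedy policy for this
estimate. Algorithm~\ref{alg:closed} uses this step to split the horizon.

\begin{algorithm}[htbp]
\caption{One phase for a closed problem: $\textsc{Split}(a,b,G,\pi)$}\label{alg:closed}
\lIf{$b=a+1$}{\Return the greedy policy for $G$}
$c\gets\lfloor(a+b)/2\rfloor$; $K\gets3\lceil\log_2n\rceil$; $\pi_0\gets\pi$\;
\lFor{$k=1,\ldots,K$}{$\pi_k\gets\textsc{Coalesce}(c,b,G,\pi_{k-1})$}
$G'\gets$ an estimate of $\frac1K\sum_{k=1}^KV_c^{\pi_k}$ within $\eta/2$\;
Run $\textsc{Split}(a,c,G',\pi)$ and $\textsc{Split}(c,b,G,\pi_1)$ in parallel\;
\Return the concatenation of the two resulting policies\;
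\end{algorithm}

\subsection{Exit problems}

We begin with a subroutine, the \emph{restart estimator}. Its input is an exit
problem, a time $t$, a stopping time $\rho\in(t,n]$ at which exit is forced, an
adapted \emph{reference} $(\bar s_u)_{t\le u<\rho}$, and a scale $\Gamma>0$. It
estimates $V_t(\bar s_t)$. Set
\[
 L=120000,\qquad \kappa=\Gamma/L,\qquad K'=\lceil L^4\ln n\rceil,\qquad
 \beta=L^{-1}\sqrt{8\ln n/K'}.
\]
The \emph{reference move} at time $u$ is the move from $\bar s_{u-1}$ to
$\bar s_u$. Let $B_u$ be the value, after time $u$, of following the reference
from $\bar s_u$ and exiting at $\rho$.

A \emph{restart policy} starts from $\bar s_t$. At a time $u\in(t,\rho)$ it
either makes an ordinary move or \emph{restarts}, which means that it collects
$e_u(s)-B_u$ and continues from $\bar s_u$. At $\rho$ it exits. Let $J(\pi)$ be
its expected reward given the prefix at time $t$. Define its \emph{debt} at time
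$u\in(t,\rho)$ by
\[
 \ell_u(\pi)=\#\{\text{restarts before time }u\}
   -\ind\{\pi\text{ makes the reference move at time }u\}.
\]
A restart does not count as a reference move. Add a dummy index $*$ with
$\ell_*=0$. For $k=1,\ldots,K'$, do the following.
\begin{enumerate}
\item At each leaf, form the probability vector
$\lambda^k_u\propto\exp\bigl(\beta\sum_{i<k}\ell_u(\pi_i)\bigr)$ on
$\{u:t<u<\rho\}\cup\{*\}$. Define
$F_k(\pi)=J(\pi)-\Gamma\,\E_t\sum_u\lambda_u^k\ell_u(\pi)$.
\item Find a restart policy that maximizes
$F_k^-(\pi)=F_k(\pi)-\kappa\,\E_t[\#\text{restarts}]$ within $\kappa$.
\item Let $\pi_k$ follow this policy up to its $L$-th restart, and follow the
reference afterwards.
\end{enumerate}
The output is an estimate of $\frac1{K'}\sum_kF_k(\pi_k)$ within $\kappa$.

Step~2 is a \emph{closed} problem of width $m$. By the tower property, $F^-_k$ is
the expected total reward when the reference move at time $u$ earns a bonus
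$\Gamma\E_u\lambda^k_u$ and a restart at time $u$ pays a fee
$\kappa+\Gamma\E_u\sum_{u<j<\rho}\lambda^k_j$. For the transition into $\bar s_u$
we keep the better of moving and restarting. At $\rho$ every move from $s$ pays
$e_\rho(s)$, and later rewards are zero. One sweep estimates the bonuses, the
fees and $B$. By (F2), accuracy $\kappa/(100n)$ in these estimates and in the
solver is enough.

Algorithm~\ref{alg:exit} constructs a suitable reference and divides time into
periods on which the estimator applies.

\begin{algorithm}[htbp]
\caption{One phase for an exit problem, at scale $\gamma$}\label{alg:exit}
\Input{$\wh V$ with $\|\wh V-V\|_\infty\le\gamma$}
Replace $e_t(s)$ by
$\max\{e_t(s),\max_{s'}[r_t(s,s')+\wh V_t(s')-\gamma]\}$\label{ln:quit}\;
Compute a policy that is $\gamma$-optimal from every node and state in the closed
problem
$r^\circ_t(s,s')=\max\{r_t(s,s'),\,e_t(s)-\wh V_t(s')-2\gamma\}$\label{ln:ref}\;
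Let $\bar s_t$ be its trajectory from $\bar s_0=1$; say that it \emph{jumps} at
$t$ if $r^\circ_t(\bar s_{t-1},\bar s_t)>r_t(\bar s_{t-1},\bar s_t)$\;
Let $Y$ be the Snell envelope of
$Z_t=\sum_{u\le t}r^\circ_u(\bar s_{u-1},\bar s_u)+\wh V_t(\bar s_t)-\gamma$\;
Compute $\alpha_t\ge0$ within $\gamma/n$ of $Y_t-\E_tY_{t+1}$, and set
$A_t=\sum_{u<t}\alpha_u$\;
Call $t\ge1$ a \emph{cut} if $\bar s$ jumps at $t$, or
$\lfloor A_t/\gamma\rfloor>\lfloor A_{t-1}/\gamma\rfloor$, or $t=n$\;
$G^0_t\gets\wh V_t-\gamma$ for $t<n$; $G^0_n\gets0$\;
\lFor{$j=1,\ldots,208$}{$G^j\gets$ the estimate of $\cT G^{j-1}$ described below}
\Return $G^{208}$\;
\end{algorithm}

Given $G$ with $G_n=0$, the \emph{cut problem} agrees with the exit problem,
except that at every cut $u$ exit is forced, with payoff
\[
 e^G_u(s)=\max\{e_u(s),\ \max_{s'}[r_u(s,s')+G_u(s')]\}.
\]
We write $\cT G$ for its value function, and estimate it in two steps. First, for
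all $t<n$ in parallel, apply the restart estimator to the cut problem, with
$\rho$ the first cut after $t$ and $\Gamma=23\gamma$. Second, pin $\bar s_t$ at
these estimates, and at $0$ for $t=n$. Solve the remaining problem of width $m-1$
to accuracy $\gamma/1664$, keeping the values at time $n$ equal to zero.

The analysis rests on the fact that each kind of phase halves the error. We prove
this in Section~\ref{sec:closure}. For a closed problem on $[a,b]$, the
\emph{gap} of $\pi$ is $\max_s\{V_a(s)-V_a^\pi(s)\}$, a function on the nodes of
depth $a$.

\begin{proposition}[Phase contraction]\label{prop:phase}
Let $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\pi$ has gap $g$, then the output of Algorithm~\ref{alg:closed} has gap
at most $g/2+8n\eta$.
\item The output of Algorithm~\ref{alg:exit} satisfies
$\|G^{208}-V\|_\infty\le\gamma/2$.
\end{enumerate}
\end{proposition}

\section{Three Deterministic Lemmas}

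The lemmas of this section hold on every scenario tree and for all errors within
the stated accuracies. The first handles optimal stopping.

\begin{lemma}[The dual iteration halves the error]\label{lem:stop}
Let $Y$ be the Snell envelope of $Z$, and let $U$ be a supermartingale with
$Y\le U\le Y+\gamma$. Then $\Phi(U)$ is a supermartingale with
$Y\le\Phi(U)\le Y+\gamma/2$.
\end{lemma}

\begin{proof}
Keeping only $u=t$ in \eqref{eq:phi} gives $\Phi(U)_t\ge Z_t$. Keeping only $u>t$
gives $\Phi(U)_t\ge\E_t\Phi(U)_{t+1}$. Hence $\Phi(U)\ge Y$.

Fix $t$. For $u\ge t$, let $D_u=U_u-Y_u$ and
$I_u=\sum_{t\le j<u}(U_j-\E_jU_{j+1})$. The process $I$ is nondecreasing, and
$I_{u+1}$ is known at time $u$. The process
\[
 N_u=I_u+D_u=U_t+M_u-M_t-Y_u
\]
is a nonnegative submartingale. Since $Z\le Y$, we have
$\Phi(U)_t\le U_t-\E_t\min_{u\ge t}N_u$.

For $x\in[0,D_t)$, let $\sigma$ be the first $u\ge t$ such that $N_u\le x$, or
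$u=n$, or $I_{u+1}>x$. Then $I_\sigma\le x$, so $N_\sigma\le x+\gamma$. If
$N_\sigma>x$, then $N_u>x$ for all $u\ge t$, because $N_u\ge I_u>x$ after
$\sigma$. Optional stopping gives
\[
 D_t\le\E_tN_\sigma\le x+\gamma\,\Pp_t\bigl(\min_{u\ge t}N_u>x\bigr).
\]
Integrating over $x$ yields $\E_t\min_uN_u\ge D_t^2/(2\gamma)$. Therefore
$\Phi(U)_t-Y_t\le D_t-D_t^2/(2\gamma)\le\gamma/2$.
\end{proof}

The second lemma shows that coalescence brings every state up to the quality of
the best one, although we do not know which state that is.

\begin{lemma}[Coalescence equalizes errors]\label{lem:coalesce}
The policy $\pi'=\textsc{Coalesce}(a,b,G,\pi)$ satisfies
\[
 \max_s\{V_a(s)-V_a^{\pi'}(s)\}\le\min_z\{V_a(z)-V_a^\pi(z)\}+\eta.
\]
\end{lemma}

\begin{proof}
Fix $s,z$ and write $D=V-V^\pi$. By (F1), $D_u(\bar s_u^z)$ is a nonnegative
supermartingale. Let $s^\star_u$ be an optimal trajectory with $s^\star_a=s$. Let
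$\sigma$ be the first $u\ge a$ with $s_u^\star=\bar s^z_u$, or $b$ if there is
none. Off the reference, $U^z$ obeys \eqref{eq:bellman} and has terminal values
$G$. Consequently,
\[
 V_a(s)-U_a^z(s)\le\E_a\bigl[V_\sigma(s^\star_\sigma)-U^z_\sigma(s^\star_\sigma)\bigr]
 \le\E_aD_\sigma(\bar s^z_\sigma)\le D_a(z).
\]
Each $U^z$ is a subsolution; on the reference this is witnessed by the move of
$\pi$. A maximum of subsolutions is a subsolution, so (F2) gives
$V^{\pi'}\ge\max_zU^z-\eta$.
\end{proof}

The third lemma justifies replacing exits by restarts. Restarting lets a policy
collect many exit payoffs, and its debt measures how much it can gain from this.

\begin{lemma}[Priced restarts recover the value]\label{lem:restart}
Let $d_u$ be the loss of the reference move at time $u$. Suppose that, whenever
$t<u<\rho$,
\begin{equation}\label{eq:cheap}
 \E_u\sum_{u\le j<\rho}d_j\le\Gamma
 \qquad\text{and}\qquad W_u(s)-e_u(s)\le\Gamma\ \text{ for all }s.
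\end{equation}
Then the restart estimator returns $v=V_t(\bar s_t)$ within $3\kappa$.
\end{lemma}

\begin{proof}
We show that $\frac1{K'}\sum_kF_k(\pi_k)\in[v-2\kappa,v+\kappa]$.

\emph{Upper bound.} Apply (F1) to each stretch of a restart policy between two
restarts. A restart at time $u$ costs $B_u$ and begins a stretch whose optimal
value is $V_u(\bar s_u)=B_u+\E_u\sum_{u<j<\rho}d_j$. A reference move at time $j$
loses $d_j$, and all other losses are nonnegative. Hence
\[
 J(\pi)\le v+\E_t\sum_{t<j<\rho}\ell_j(\pi)\,d_j.
\]
Let $\bar\ell_j=\frac1{K'}\sum_k\ell_j(\pi_k)$, $\mu_t=0$, and
$\mu_u=\max\{\mu_{u-1},\bar\ell_u\}$ for $t<u<\rho$. The process $\mu$ is adapted
and nondecreasing. Exchanging sums and using \eqref{eq:cheap} gives
\begin{equation}\label{eq:debt}
 \frac1{K'}\sum_kJ(\pi_k)-v
 \le\E_t\sum_{t<u<\rho}(\mu_u-\mu_{u-1})\,\E_u\sum_{u\le j<\rho}d_j
 \le\Gamma\,\E_t\mu_{\rho-1}.
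\end{equation}
The debts of $\pi_k$ lie in $[-1,L-1]$, and there are at most $n$ indices,
including $*$. For at most $n$ experts with gains in an interval of length $L$,
exponential weights with our choice of $\beta$ has average regret at most
$L\sqrt{\ln n/(2K')}\le1/L$ on every sequence of $K'$ gain vectors
\citep[Theorem~2.2]{cesabianchi2006}. Thus, at every leaf,
\[
 \frac1{K'}\sum_k\sum_u\lambda^k_u\ell_u(\pi_k)\ge\mu_{\rho-1}-\frac1L.
\]
Together with \eqref{eq:debt}, this gives $\frac1{K'}\sum_kF_k(\pi_k)\le v+\kappa$.

\emph{Lower bound.} Fix $k$, and let $\pi$ be the policy found in Step~2. Let
$\sigma$ be the time of its $L$-th restart, with $\sigma=\infty$ if there is
none, and put $p=\Pp_t(\sigma<\infty)$. Define a comparison policy $\pi^\circ$.
It follows an optimal policy of the exit problem, except that it exits at time
$\sigma$ if it has not exited earlier. An exit before $\rho$ is carried out as a
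restart, after which $\pi^\circ$ follows the reference.

The policy $\pi^\circ$ restarts at most once, and its debt is never positive.
After a restart at time $u$ it recovers $B_u$ in expectation. The exit at
$\sigma$ loses at most $\Gamma$ by \eqref{eq:cheap}. Therefore
$F_k^-(\pi^\circ)\ge v-\Gamma p-\kappa$.

When $\sigma<\infty$, both $\pi$ and $\pi^\circ$ are in $\bar s_\sigma$ after
time $\sigma$. Let $\pi'$ follow $\pi^\circ$ through time $\sigma$ and $\pi$
afterwards. Then $\pi$ and $\pi'$ agree after $\sigma$, and so do $\pi_k$ and
$\pi^\circ$. Since $F_k^-$ is the expectation of a sum of rewards of individual
decisions,
\[
 F_k^-(\pi_k)-F_k^-(\pi^\circ)=F_k^-(\pi)-F_k^-(\pi')\ge-\kappa.
\]
Finally, $\pi_k$ restarts $L$ times when $\sigma<\infty$, and $\kappa L=\Gamma$.
Hence $F_k(\pi_k)\ge F_k^-(\pi_k)+\Gamma p\ge v-2\kappa$.
\end{proof}

\section{Concentration Bound}\label{sec:concentration}

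We now turn a tree algorithm into a sampling algorithm. The number of sweeps
determines the exponent of its cost.

\begin{theorem}[Simulation of sweeps]\label{thm:simulate}
Suppose that a tree algorithm with $\mathsf S\ge1$ sweeps, tolerance
$\theta\le1$, and at most $\mathsf N$ operations per node computes the root
values within $\eps/2$ on every scenario tree with rewards as in
Theorem~\ref{thm:main}. Then all values $V_0(s)$ of the original instance can be
estimated within $\eps$, simultaneously with probability at least $3/4$, using
$(nm\mathsf N/(\eps\theta))^{O(\mathsf S)}$ samples and operations.
\end{theorem}

\begin{proof}
Consider a random scenario tree in which each internal node has $b$ children,
sampled independently given its prefix. The true values $W_t(s)$ lie in $[-n,n]$.
By Hoeffding's inequality, their average over the children of a given node
differs from the true $V_{t-1}(s)$ by more than $\eps/(2n)$ with probability at
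most $2\exp(-b\eps^2/(8n^4))$. There are at most $2b^n$ nodes. For some
$b=(nm/\eps)^{O(1)}$, a union bound over nodes and states shows that no such
deviation occurs, with probability at least $7/8$. Backward induction then places
the root values of the tree within $\eps/2$ of the true ones.

Implement each sweep by giving every node $\mathsf M$ fresh, independent, uniform
leaves below it, and averaging over them. Conditionally on the tree and the
earlier sweeps, the functions being averaged are fixed. Each average violates the
tolerance with probability at most $2\exp(-\mathsf M\theta^2/2)$. For some
$\mathsf M=O(\theta^{-2}(n\log b+\log\mathsf N))$, all of the at most
$2b^n\mathsf N$ averages meet the tolerance, with probability at least $7/8$. On
both events, the output at the root is accurate within $\eps$.

It remains to compute this output without building the tree. Generate each node
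and each random leaf choice when it is first needed, and store it for later use.
This does not change the distribution of the output. To compute the data along
one path after $k$ sweeps, it suffices to know the data after $k-1$ sweeps along
that path and along the paths to at most $(n+1)\mathsf M$ sampled leaves. The
recursion therefore visits $(n\mathsf M)^{O(\mathsf S)}$ paths. Each needs at most
$n$ samples and $(nm\mathsf M\mathsf N)^{O(1)}$ operations.
\end{proof}

\section{Phase Closure and Final Complexity}\label{sec:closure}

We prove the two parts of Proposition~\ref{prop:phase} and then count sweeps.

\begin{proof}[Proof of Proposition~\ref{prop:phase}(i)]
Write $g$ and $g'$ for the gaps of the input and the output. We show by induction
on $j\le\lceil\log_2n\rceil$ that, if $b-a\le2^j$, then
\begin{equation}\label{eq:split}
 g'\le c_j\,g+4(2^j-1)\eta,\qquad c_j=(1+1/K)^j-1.
\end{equation}
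This suffices, because $c_j\le e^{1/3}-1<1/2$ and $2^j<2n$. If $b=a+1$, then
$g'=0$.

Otherwise, let $h_k$ and $l_k$ be the maximum and minimum over states of
$V_c-V_c^{\pi_k}$. Lemma~\ref{lem:coalesce} gives $h_k\le l_{k-1}+\eta$. Since
$l_K\ge0$, telescoping yields $\sum_{k=1}^K(h_k-l_k)\le l_0+K\eta$. Let $E^+$ and
$E^-$ be the maximum and minimum over states of $V_c-G'$. It follows that
$E^+-E^-\le l_0/K+2\eta$. By (F1), $\E_al_0\le g$. Hence
\begin{equation}\label{eq:span}
 \omega:=\E_a[E^+-E^-]\le g/K+2\eta.
\end{equation}

Use the superscript $\mathrm L$ for values in the left problem, which has terminal
values $G'$. Comparing terminal values gives
\begin{equation}\label{eq:sandwich}
 V_a^{\mathrm L}(s)+\E_aE^-\le V_a(s)\le V_a^{\mathrm L}(s)+\E_aE^+.
\end{equation}
Let $g_{\mathrm L},g_{\mathrm R}$ be the input gaps of the two recursive calls,
and $g'_{\mathrm L},g'_{\mathrm R}$ their output gaps. Since
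$V_c^\pi\le G'+E^+-l_0$, we have
$V_a^\pi(s)\le V_a^{\pi,\mathrm L}(s)+\E_a[E^+-l_0]$. Subtracting this from the
first inequality in \eqref{eq:sandwich} gives
$g\ge g_{\mathrm L}+\E_al_0-\omega$. Also $g_{\mathrm R}=h_1\le l_0+\eta$. Thus
\begin{equation}\label{eq:children}
 g_{\mathrm L}+\E_ag_{\mathrm R}\le g+\omega+\eta\le(1+1/K)g+3\eta.
\end{equation}
The value of the output policy at time $c$ is at least $G'+E^--g'_{\mathrm R}$.
The second inequality in \eqref{eq:sandwich} therefore gives
$g'\le g'_{\mathrm L}+\E_ag'_{\mathrm R}+\omega$. By the induction hypothesis,
\eqref{eq:span} and \eqref{eq:children},
\[
 g'\le c_{j-1}\bigl[(1+1/K)g+3\eta\bigr]+8(2^{j-1}-1)\eta+g/K+2\eta.
\]
This implies \eqref{eq:split}, since $c_j=(1+1/K)c_{j-1}+1/K$ and $c_{j-1}<1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}(ii)]
Since $V-2\gamma\le\wh V-\gamma\le V$, line~\ref{ln:quit} changes neither $V$ nor
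$W$, and afterwards
\begin{equation}\label{eq:quit}
 0\le W_t(s)-e_t(s)\le2\gamma.
\end{equation}

\emph{The reference loses little during an optimal run.}
Assign to a transition of the closed problem in line~\ref{ln:ref} the cost
$W_t(s)-r_t^\circ(s,s')-V_t(s')$, where $V$ and $W$ belong to the exit problem.
By \eqref{eq:quit}, every cost lies in $[0,5\gamma]$, and a jump costs at least
$\gamma$. By telescoping, a policy started from $s$ at time $t$ earns $V_t(s)$
minus its expected total cost. So the reference minimizes expected future cost
within $\gamma$. Let $\Delta_u$ be its cost at time $u$.

Fix $t<n$ and $s$. Consider an optimal policy of the exit problem started from
$s$ at time $t$. Let $\tau$ be its exit time, with $\tau=n$ if it never exits.
From $\bar s_t$, one may occupy the states of this policy at all times in
$(t,\tau)$, move to $\bar s_\tau$ at time $\tau$, and then follow the reference.
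Through time $\tau$, only the transitions at $t+1$ and $\tau$ can have positive
cost. Comparing with the reference gives
\begin{equation}\label{eq:life}
 \E_t\sum_{t<u\le\tau}\Delta_u\le11\gamma.
\end{equation}

\emph{The process $A$ tracks the unknown costs.}
Let $S_t=\sum_{u\le t}r_u^\circ(\bar s_{u-1},\bar s_u)+V_t(\bar s_t)$. Then
$S_t-\E_tS_{t+1}=\E_t\Delta_{t+1}\ge0$ and $S-2\gamma\le Z\le S$. Hence
$S-2\gamma\le Y\le S$. By optional stopping, every stopping time $\sigma\in[t,n]$
satisfies
\begin{equation}\label{eq:clock}
 \Bigl|\E_t[A_\sigma-A_t]-\E_t\sum_{t<u\le\sigma}\Delta_u\Bigr|\le3\gamma.
\end{equation}
Taking $\sigma=t+1$ shows that $\alpha_t\le8\gamma$. The number of cuts in
$(t,\tau)$ is at most
$\gamma^{-1}\sum_{t<u\le\tau}\Delta_u+\gamma^{-1}(A_\tau-A_t)+1$. By
\eqref{eq:life} and \eqref{eq:clock}, its expectation is at most $11+14+1=26$.

\emph{A constant number of periods suffices.}
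The operator $\cT$ is monotone, does not expand $\|\cdot\|_\infty$, and fixes $V$.
Moreover, $(\cT^jG^0)_t(s)$ is the value of the exit problem run through the
$j$-th cut after $t$, or through time $n$ if there are fewer cuts, with terminal
values $G^0$. We have $V-2\gamma\le G^0\le V$ and $G^0_n=V_n$. Using the optimal
policy above in this truncated problem gives
\begin{equation}\label{eq:periods}
 0\le V_t(s)-(\cT^jG^0)_t(s)
 \le2\gamma\,\Pp_t\bigl(\text{at least $j$ cuts in }(t,\tau)\bigr)
 \le\min\{2\gamma,\,52\gamma/j\}.
\end{equation}

\emph{Each period is solved accurately.}
Suppose that $\|G-V\|_\infty\le3\gamma$. Then $e^G_u$ is within $3\gamma$ of
$W_u$. The values $\widetilde W$ of the cut problem are within $3\gamma$ of $W$
as well. We check \eqref{eq:cheap} for the cut problem, with $\Gamma=23\gamma$.
Its second condition follows from \eqref{eq:quit}.

For the first, let $\rho$ be the first cut after $t$, and let $t<u<\rho$. There
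is no cut in $(t,\rho)$, so the reference makes only ordinary moves there, and
$A_\rho-A_u\le\gamma+\alpha_{\rho-1}\le9\gamma$. By \eqref{eq:clock} and
$\Delta_u\le5\gamma$, we get $\E_u\sum_{u\le j<\rho}\Delta_j\le17\gamma$.
Following the reference from just before the decision at time $u$, and exiting at
$\rho$, therefore earns at least
\[
 W_u(\bar s_{u-1})-17\gamma-3\gamma\ge\widetilde W_u(\bar s_{u-1})-23\gamma.
\]
By (F1), this is the first condition of \eqref{eq:cheap}.

Lemma~\ref{lem:restart} now bounds the error along the reference by
$69\gamma/L\le\gamma/1664$. By (F3), the whole estimate of $\cT G$ has error at
most $\gamma/832$. Induction on $j\le208$, using \eqref{eq:periods}, gives
$\|G^j-\cT^jG^0\|_\infty\le j\gamma/832\le\gamma/4$ and
$\|G^j-V\|_\infty\le3\gamma$. At $j=208$, the bound in \eqref{eq:periods} equals
$\gamma/4$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
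For a problem with reward bound $R$ and accuracy $\xi$, let
$\Lambda=\log(2nR/\xi)$. Let $\mathsf C_m(\Lambda)$ and $\mathsf E_m(\Lambda)$ be
the numbers of sweeps that we use for closed and exit problems of width $m$.
Clearly $\mathsf C_1=1$.

\emph{Stopping.} By Lemma~\ref{lem:stop}, $O(\Lambda)$ exact iterations of $\Phi$
reach accuracy $\xi/2$. The map $\Phi$ is $2n$-Lipschitz in $\|\cdot\|_\infty$, so
errors in the sweeps are amplified by at most $n^{O(\Lambda)}$. A tolerance of
$\exp(-O(\Lambda^2))$ therefore suffices. Thus $\mathsf E_1(\Lambda)=O(\Lambda)$,
and the same bound holds for computing Snell envelopes.

\emph{Closed problems.} Set $\eta=\xi/(64n)$. For each $a<n$ in parallel, start
from any policy and apply $\textsc{Split}(a,n,0,\cdot)$ repeatedly. By
Proposition~\ref{prop:phase}(i), the gap after $k$ phases is at most
$2^{1-k}nR+\xi/4$. After $O(\Lambda)$ phases, one more sweep gives $V_a$ within
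$\xi$. A phase has $O(\log n)$ levels, each with $K=O(\log n)$ successive
coalescence steps.

\emph{Exit problems.} Start with $\wh V=0$ and $\gamma=nR$. Apply
Algorithm~\ref{alg:exit} and halve $\gamma$ until $\gamma\le\xi$. This is valid by
Proposition~\ref{prop:phase}(ii). Each of the $O(\Lambda)$ phases solves, in
succession, one Snell envelope, $O(\log n)$ batches of closed problems of width
$m$, and $O(1)$ exit problems of width $m-1$.

In both reductions, every subproblem has rewards bounded by $n^{O(1)}R$ and needs
accuracy $\xi/n^{O(1)}$. With $\Lambda'=\Lambda+O(\log n)$, we obtain for $m\ge2$
\[
 \mathsf C_m(\Lambda)\le O(\Lambda^3)\,\mathsf E_{m-1}(\Lambda'),\qquad
 \mathsf E_m(\Lambda)\le O(\Lambda^2)\bigl(\mathsf C_m(\Lambda')
   +\mathsf E_{m-1}(\Lambda')+\Lambda'\bigr).
\]
Apply this to the original rewards, with $R=3n$ and $\xi=\eps/2$. The recursion
has at most $2m$ levels, so every parameter is at most
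$\Lambda_*=O(m\log(n/\eps))$. The number of sweeps is therefore
$\mathsf S\le(C_0\Lambda_*)^{5m-4}$ for a universal constant $C_0$. Each call
makes $(nm\Lambda_*)^{O(1)}$ subcalls and operations per node, so
$\mathsf N=(nm\Lambda_*)^{O(m)}$. The tolerance
$\theta=\exp(-O(\Lambda_*^2))$ suffices throughout. Theorem~\ref{thm:simulate}
gives an estimator of cost $\exp(O(\mathsf S\Lambda_*^2))$. Taking medians over
$O(\log(1/\delta))$ independent runs proves the claim on estimation.

For the online algorithm, after opening box $t$, apply the estimator to the
remaining boxes, conditionally on the observed prefix. Use accuracy $\eps/(4n)$
and failure probability $\eps/(4n^2)$. Choose an allowed move that is greedy for
the resulting estimate of $V_t$. Its loss is at most $\eps/(2n)$ on success, and
at most $2n$ in any case. The expected loss per box is thus at most $\eps/n$, and
(F1) bounds the total by $\eps$. The extra cost is absorbed by the constant $C$.
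\end{proof}

\section{Conclusion and Future Direction}

With any fixed number of controlled states, the optimal online policy can be
approached in quasi-polynomial time under arbitrary correlations. With
polynomially many states, exponentially many samples can be necessary. Our
constants are far too large for practical use, and the two bounds are far apart:
the logarithm of the upper bound is exponential in $m$, while that of the lower
bound grows like $\sqrt m$. We do not know whether the true complexity is
$\exp(\mathrm{poly}(m,\log(n/\eps)))$, or whether it is polynomial in $n/\eps$ for
every fixed $m$.

\appendix
\section{Proof of the Lower Bound}\label{app:lower}

Let $q\ge3$ be the largest prime with $q^2\le m$. By Bertrand's postulate,
$q-2\ge q/3\ge\sqrt m/6$. We use $q^2$ states and $h+1$ boxes. Any further states
are unreachable, and any further boxes pay nothing. If $h=0$, the claim is that
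at least one sample is needed. This holds because the learner can be asked to
guess an unknown fixed bit in the second box. So assume that $h\ge1$.

\subsection{A random instance}

Give each word $w$ of length at most $h$ over $\mathbb F_q\setminus\{0\}$ a label
$y_w\in\mathbb F_q$. The label $y_\emptyset$ is uniform. For each word with
$|w|<h$, draw an independent uniform slope $c_w\in\mathbb F_q$ and set
$y_{wi}=y_w+c_wi$. These labels are drawn once and determine the instance.

The states are the affine functions $g:\mathbb F_q\to\mathbb F_q$. The first box
is empty, and the learner may move to any state $g_1$. For $1\le t\le h$, box
$t+1$ shows an independent uniform letter $i_t\ne0$, and the learner may move to
any $g_{t+1}$ with $g_{t+1}(0)=g_t(i_t)$. Box $h+1$ also shows
$y_{i_1\cdots i_h}$, and pays $1$ if this equals $g_h(i_h)$. All other allowed
moves pay zero. The policy that chooses $g(x)=y_w+c_wx$ after seeing $w$ always
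wins, so $V^\star=1$.

Call the state $g$ chosen after $w$ \emph{false} if $g(0)\ne y_w$. A false state
agrees with the line $y_w+c_wx$ in at most one point. The next real letter is
independent of the labels and of all samples drawn so far. So the next state is
again false with probability at least $1-1/(q-1)\ge e^{-1/(q-2)}$. If $g_1$ is
false, the learner therefore earns zero with probability at least $e^{-h/(q-2)}$.

\subsection{Few samples reveal nothing about the root}

We claim that, for any fixed set of fewer than $2^k$ words of length $k$, the
conditional law of their labels given $y_\emptyset$ does not depend on
$y_\emptyset$. For $k=0$ the set is empty. For $k\ge1$, group the words by their
first letter. Given the labels of the one-letter words, the groups are
independent of one another and of $y_\emptyset$. At most one group has $2^{k-1}$
or more words. By induction, the law of each other group does not depend on the
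label of its first letter. If the exceptional group has first letter $i$, then
$y_i=y_\emptyset+c_\emptyset i$ is uniform whatever $y_\emptyset$ is. This proves
the claim.

Each sample reveals at most one label, and only labels of words of length $h$ are
revealed. Consider an algorithm that takes fewer than $2^h$ samples. Fix its
coins and the letters drawn by the sampler. Each possible transcript before the
choice of $g_1$ occurs exactly when a particular set of fewer than $2^h$ such
labels takes particular values. By the claim, its probability does not depend on
$y_\emptyset$. Hence $g_1$ is false with probability $1-1/q\ge2/3$.

Averaged over the labels, the expected reward falls short of $V^\star$ by at
least $\frac23e^{-h/(q-2)}\ge\frac43\eps>\eps$. The same holds for some fixed
choice of labels, which proves Theorem~\ref{thm:lower}. \qed

\end{document}
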